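\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\arc}{\leftrightarrow}
\newcommand{\into}{\mathrel{\ast\!\!\rightarrow}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dn}{{\downarrow}}

\title{Conditions for Representing Markovian Distributions\\ by Structural Causal Models}
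\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distribution of a structural causal model (SCM) with dependent noises is Markovian to its graph. We determine the Markov equivalence classes for which the converse holds. Every distribution faithful to an acyclic directed mixed graph is generated by an SCM on some Markov equivalent graph if and only if the class contains what we call an arc-dominated graph. In that case one graph serves for all Markovian distributions, and conditional quantile residuals can be used as the noises. In every other case, some faithful distribution is at a positive total variation distance from all SCMs on all graphs of the class. For a family of ancestral graphs containing the multivariate regression chain graphs, we also decide the question for each individual graph, both for arbitrary and for discrete variables. The two answers differ: a common cause can rule out an SCM merely by being continuous.
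\end{abstract}

\section{Introduction}

A causal graph is expected to do two jobs. It lists conditional independencies of the observed variables, and it describes a mechanism that produces these variables \citep{sgs,pearl}. Constraint-based structure learning uses only the first, while its output is interpreted by means of the second. For directed acyclic graphs (DAGs) the two agree, since every distribution that is Markovian to a DAG is generated by a \emph{structural causal model} (SCM) on that DAG; see, for example, \citet{ds}.

In the presence of unobserved variables, DAGs are replaced by mixed graphs such as ancestral graphs \citep{rs}. \citet{ss} work with SCMs on such graphs in which a bidirected edge, or arc, stands for dependence between two noises. They observe that this is more general than placing an independent latent variable on each arc, and prove that the resulting distribution is Markovian to the graph. Extensions of this Markov property are given by \citet{zhao} and \citet{tss}. Sadeghi and Soo also define natural structure-learning algorithms, whose outputs, for a distribution faithful to a graph, all lie in the Markov equivalence class of that graph.

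We ask whether the class that has been learned contains a graph on which an SCM could have produced the data. More precisely, for which classes is this so for every faithful distribution?

For SCMs with dependent noises, the best result known to us is due to \citet{zhao}: every Markovian distribution is generated by an SCM if the graph is \emph{exogenously bidirected}, that is, if arcs only join nodes without parents. Some restriction is needed because of the inequalities of \citet{bell}. More is known when the latent variables are independent. Following work of \citet{hlp}, \citet{evans23} proved that a discrete model of that kind is described by equality constraints alone only if it is the model of a DAG on the observed variables. A related Gaussian problem was solved for chain graphs by \citet{fkd}. These classifications do not carry over to dependent noises, where every distribution that is Markovian to a bidirected graph is its own noise.

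In this paper, we answer the question for all acyclic directed mixed graphs, with arbitrary standard Borel state spaces. The classes in question are exactly those that contain an \emph{arc-dominated} graph; see Definition~\ref{def:dom} and Theorem~\ref{thm:main}. They include classes with no exogenously bidirected member; see Example~\ref{ex:wheel}. For each remaining class, we construct one faithful distribution that is bounded away from the SCMs of all its members simultaneously. Such a distribution refutes the assumptions that Sadeghi and Soo place on the unknown causal graph, although its conditional independencies give no sign of this; see Corollary~\ref{cor:natural}.

One of the obstructions has no discrete counterpart. Let a variable $b$ be a parent of each node of a bidirected path with four nodes. If $b$ is discrete, then an SCM is obtained by drawing the four variables separately for each value of $b$. If $b$ is continuous, then there need not be any SCM. Theorem~\ref{thm:chain} describes this difference exactly for a family of graphs that contains the multivariate regression chain graphs of \citet{cw}.

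Our counterexamples build on several known devices: the boxes of \citet{pr}, the copying of inputs into outputs from \citet{fritz}, and the use of constant variables and parity constraints in \citet{evans12,evans23}. For continuous parents, we play the rigidity of the action of $\mathrm{SL}_2(\mathbb{Z})$ on the torus against measurability. This idea is borrowed from separability arguments in ergodic theory \citep{gp}, although no result from that theory is needed.

Section~\ref{sec:prelim} collects notation and known facts, and Section~\ref{sec:setting} formulates the problem. We construct SCMs in Section~\ref{sec:suff} and prove the converse and the main theorem in Section~\ref{sec:nec}. Individual ancestral graphs and discrete variables are treated in Section~\ref{sec:chain}, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theoretical notation}

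A \emph{graph} is an acyclic directed mixed graph on a finite node set $V$. It has arrows $i\to j$ and arcs $i\arc j$, but no loops or directed cycles. Two nodes may be joined by both an arrow and an arc. We write $i\into j$ for an edge of either type with an arrowhead at $j$, and $G[A]$ for the subgraph induced by $A$.

The parents and the ancestors of $i$ are denoted by $\pa(i)$ and $\an(i)$, where $i\notin\an(i)$. Nodes joined by an arc are \emph{siblings}. We put
\[
\An(i)=\{i\}\cup\an(i),\qquad \sib[i]=\{i\}\cup\{j: j\arc i\},\qquad \bd[i]=\pa(i)\cup\sib[i],
\]
and extend all this notation to sets by taking unions. A set $A$ is \emph{ancestral} if $\An(A)=A$. Two sets $A$ and $B$ are \emph{unlinked} if $A\cap\sib[B]=\varnothing$, that is, if they are disjoint and no arc joins them.

An arc is \emph{vertical} if one of its endpoints is an ancestor of the other, and \emph{horizontal} otherwise. A \emph{directed ancestral graph} is a graph without vertical arcs.

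An inner node of a walk is a \emph{collider} if both neighboring edges have an arrowhead at it. A \emph{collider path} is a path, possibly a single edge, all of whose inner nodes are colliders. A path from $w$ is \emph{into} a set $T$ if it ends with an arrowhead at a node of $T$.

\subsection{Separation and Markov properties}

Let $A,B,C$ be disjoint. A walk is \emph{connecting} given $C$ if its colliders are in $C$ and its other inner nodes are not. We write $A\perp B\mid C$ if no such walk joins $A$ and $B$. This is the usual $m$-separation, and it is unchanged if colliders are only required to lie in $\An(C)$. We also use the following criterion.

\begin{lemma}[\citealp{ric}]\label{lem:aug}
Form an undirected graph on $W=\An(A\cup B\cup C)$ by joining two nodes whenever there is a collider path between them in $G[W]$. Then $A\perp B\mid C$ if and only if every path from $A$ to $B$ in this undirected graph meets $C$.
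\end{lemma}

Graphs with the same separations are \emph{Markov equivalent}. A distribution of $X=(X_v)_{v\in V}$ is \emph{Markovian} to $G$ if $A\perp B\mid C$ implies $X_A\ci X_B\mid X_C$, and \emph{faithful} to $G$ if these two statements are always equivalent. All variables take values in standard Borel spaces. We denote by $\cM(G)$ the collection of distributions that are Markovian to $G$, over all choices of these spaces. The total variation distance is $d(P,Q)=\sup_F|P(F)-Q(F)|$.

\subsection{Structural causal models}

An \emph{SCM on $G$} is a system
\[
X_i=\phi_i(X_{\pa(i)},\epsilon_i),\qquad i\in V,
\]
with Borel functions $\phi_i$, such that $\epsilon_A\ci\epsilon_B$ whenever $A$ and $B$ are unlinked. We denote the collection of the resulting distributions of $X$ by $\cS(G)$. Adding edges to $G$ can only enlarge $\cS(G)$. \citet{ss} require, in addition, that the noises of siblings be dependent. This gives the same distributions, since an unused shared coin can be appended to the two noises of each arc.

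\begin{lemma}\label{lem:known}
For every graph $G$, we have $\cS(G)\subseteq\cM(G)$. Moreover, $\cS(G)$ contains a finitely supported distribution that is faithful to $G$.
\end{lemma}

The inclusion is Theorem~27 of \citet{ss} for directed ancestral graphs, and is part of Theorem~1 of \citet{zhao} in general. For the second assertion, replace each arc by a new common parent of its endpoints. The resulting DAG has the same separations among the nodes of $V$. By \citet{meek}, it has a faithful distribution with finite state spaces, and we take the margin on $V$.

\section{General setting for representation by SCMs}\label{sec:setting}

Unlike $\cM(G)$, the collection $\cS(G)$ can vary within a Markov equivalence class.

\begin{example}[Dependence on the representative]
Consider the graph $3\to1\arc2\leftarrow4$ from Figure~1 of \citet{ss}. Let $X_1,X_3,X_4$ be independent fair bits and $X_2=X_1+X_3X_4 \bmod 2$. This is the box of \citet{pr}. It is Markovian to the graph, but violates a Bell inequality, so no SCM on the graph generates it. On the Markov equivalent graph $3\arc1\arc2\arc4$, it is generated by taking $\epsilon=X$.
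\end{example}

Since structure learning returns an equivalence class, we allow the graph to be chosen after the distribution is known.

\begin{definition}
A Markov equivalence class is \emph{representable} if every distribution that is faithful to its members belongs to $\cS(D)$ for some member $D$.
\end{definition}

The graphical condition that we shall match with representability is the following.

\begin{definition}[Arc-dominated graphs]\label{def:dom}
A graph is \emph{closed} if every vertical arc $i\arc j$ with $i\in\an(j)$ satisfies
\begin{equation}\label{eq:closed}
\{i\}\cup\pa(i)\subseteq\pa(j)\qquad\text{and}\qquad \sib[i]\subseteq\sib[j].
\end{equation}
A closed graph is \emph{arc-dominated} if every horizontal arc $i\arc j$ satisfies
\begin{equation}\label{eq:dom}
\sib[\An(\{i,j\})]=\sib[\{i,j\}].
\end{equation}
\end{definition}

In words, \eqref{eq:dom} says that each ancestor of $i$ or $j$, and each sibling of such an ancestor, is a sibling of $i$ or of $j$. Directed ancestral graphs are vacuously closed. Exogenously bidirected graphs, and in particular DAGs and bidirected graphs, are arc-dominated.

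\begin{lemma}\label{lem:arcpath}
In a closed graph, if $u\arc v_1\arc\cdots\arc v_m\arc w$ is a path whose inner nodes are in $\an(w)$, then $u\arc w$.
\end{lemma}
\begin{proof}
By \eqref{eq:closed}, $\sib[v_m]\subseteq\sib[w]$, so $v_m$ can be dropped from the path. Now use induction.
\end{proof}

\section{Representation on arc-dominated graphs}\label{sec:suff}

We use the randomized conditional quantile transform. Identify the state spaces with Borel subsets of $\mathbb{R}$, and let $F_i(\cdot\mid x)$ be a regular conditional distribution function of $X_i$ given $X_{\pa(i)}=x$. Let $\rho_i$, $i\in V$, be uniform on $[0,1]$ and independent of each other and of $X$. Define the \emph{residuals}
\begin{equation}\label{eq:res}
\epsilon_i=(1-\rho_i)F_i(X_i-\mid X_{\pa(i)})+\rho_iF_i(X_i\mid X_{\pa(i)}).
\end{equation}
Then $\epsilon_i$ is uniform given $X_{\pa(i)}$, and $X_i=F_i^{-1}(\epsilon_i\mid X_{\pa(i)})$ almost surely \citep{rus}. Thus the equations of an SCM always hold, and only the independence of the noises is in question.

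\begin{theorem}\label{thm:suff}
Let $G$ be arc-dominated and let the distribution of $X$ be Markovian to $G$. Then the residuals \eqref{eq:res} satisfy $\epsilon_A\ci\epsilon_B$ for all unlinked $A$ and $B$. Hence $\cS(G)=\cM(G)$.
\end{theorem}

\begin{proof}
We use induction on $|A\cup B|$, the empty case being trivial. Let $W=\An(A\cup B)$, and let $H$ consist of the nodes of $W$ with no child in $W$. Then $H\subseteq A\cup B$ and $W=\An(H)$.

\emph{Case 1: some $s\in H$ has no horizontal arc to a node of $W$.} Every sibling of $s$ in $W$ is then an ancestor of $s$. Applying \eqref{eq:closed} successively along a collider path from $s$ in $G[W]$, we see that all its other nodes are parents of $s$. By Lemma~\ref{lem:aug}, the conditional law of $X_s$ given $X_{W\setminus\{s\}}$ depends only on $X_{\pa(s)}$. Hence $\epsilon_s$ is independent of $(X_v,\rho_v)_{v\in W\setminus\{s\}}$. These variables determine $\epsilon_{W\setminus\{s\}}$, so the claim follows from the induction hypothesis with $s$ removed.

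\emph{Case 2: every $s\in H$ has a horizontal arc to a node $t(s)\in W$.} Arcs within $H$ are horizontal, so we may choose $t(s)\in H$ whenever $s$ has a sibling in $H$. We first show that this is always possible.

Suppose that $s_0\in H$ has no sibling in $H$. Recursively, put $t_m=t(s_m)$ and choose $s_{m+1}\in H$ with $t_m\in\An(s_{m+1})$. We claim that
\begin{equation}\label{eq:chase}
\text{if $s_k$ has no sibling in $H$, then } s_k\arc t_m \text{ for all } m\geq k.
\end{equation}
This holds for $m=k$. If it holds for $m$, then \eqref{eq:dom} gives $s_k\in\sib[\{s_{m+1},t_{m+1}\}]$. Since $s_k$ is not a sibling of $s_{m+1}$, either $s_k=s_{m+1}$ or $s_k\arc t_{m+1}$, and the former implies the latter. This proves \eqref{eq:chase}.

Taking $k=0$ shows that no $t_m$ is in $H$, so no $s_m$ has a sibling in $H$. Since $H$ is finite, $s_{m+1}=s_k$ for some $k\leq m$. Then $t_m\in\an(s_k)$, and $t_m\arc s_k$ by \eqref{eq:chase}. By \eqref{eq:closed}, $s_m\in\sib[t_m]\subseteq\sib[s_k]$, which forces $s_m=s_k$. The arc $s_m\arc t_m$ is therefore vertical, a contradiction.

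Thus $t$ maps $H$ to itself. Since $A$ and $B$ are unlinked, it maps each of $H_A=H\cap A$ and $H_B=H\cap B$ to itself. Put $W_A=\An(H_A)$ and $W_B=\An(H_B)$. By \eqref{eq:dom},
\[
\sib[W_A]=\sib[H_A]\qquad\text{and}\qquad\sib[W_B]=\sib[H_B].
\]
By the first equality, $W_A$ and $B$ are unlinked. In particular $W_A$ and $H_B$ are unlinked, so by the second equality $W_A$ and $W_B$ are unlinked. Since $W=W_A\cup W_B$, we also get $B\subseteq W_B$, and symmetrically $A\subseteq W_A$. Unlinked ancestral sets have no edge between them, so $X_{W_A}\ci X_{W_B}$ by Lemma~\ref{lem:aug}. Finally, $\epsilon_A$ is a function of $(X_{W_A},\rho_A)$ and $\epsilon_B$ is a function of $(X_{W_B},\rho_B)$.
\end{proof}

\section{Necessary and sufficient conditions for representability}\label{sec:nec}

We call a graph \emph{saturated} if no graph obtained from it by adding one or more edges is Markov equivalent to it. Every graph is contained in a Markov equivalent saturated graph, so only saturated graphs matter for representability. We show that a saturated graph that is not arc-dominated contains one of two configurations, and then that each configuration obstructs SCMs.

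\subsection{Saturated graphs and their defects}

The following operations are similar in spirit to the edge changes for ancestral graphs in \citet{zs}.

\begin{lemma}\label{lem:add}
Each of the following operations produces a Markov equivalent graph.
\begin{enumerate}[(a)]
\item If $i\arc j$ and $i\in\an(j)$, add $i\to j$.
\item If $i\arc j$, $i\to j$, and $u\into i$ with $u\neq j$, add the edge $u\into j$ of the same type.
\item If $i\arc j$ is horizontal, $\pa(i)\subseteq\pa(j)$, and $\sib[i]\subseteq\sib[j]$, add $i\to j$.
\item If $Y\cup\pa(Y)\subseteq\pa(j)$ and $\sib[Y]\subseteq Y\cup\sib[j]$, add $y\arc j$ for all $y\in Y$.
\end{enumerate}
In particular, saturated graphs are closed.
\end{lemma}

\begin{proof}
No directed cycle is created. It suffices to turn a connecting walk given $C$ in the new graph into one in the old graph with the same endpoints.

Operations (a) and (b) do not change the ancestor relation, and for them we allow colliders in $\An(C)$. In (a), a walk that uses the new arrow has $i\notin C$. Replace the arrow by $i\arc j$ if $i\in\An(C)$, and by an old directed path from $i$ to $j$ otherwise. In (b), replace the new edge by $u\into i\arc j$ if $i\in C$, and by $u\into i\to j$ otherwise.

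For (c), put $Y=\{i\}$. In both (c) and (d), every $y\in Y$ is joined to $j$ by an old edge, and all edges between $y$ and $j$ have an arrowhead at $j$. Also, for every edge $u\into y$ with $u\neq j$, the new graph has an edge $u\into j$ of the same type. Take a shortest connecting walk in the new graph between the given endpoints, with colliders in $C$. It has no segment $\langle j,y,j\rangle$, since this could be contracted to $j$. It has no segment $u\into y\into j$ with $u\neq j$, since this could be replaced by $u\into j$. Hence, wherever it uses a new edge between $y$ and $j$, either $y$ is an endpoint, or the other edge at $y$ is old and has a tail at $y$. We can therefore substitute the old edge between $y$ and $j$.

The last assertion follows from (a) and (b).
\end{proof}

A \emph{base} is a set consisting of a single node or of the two endpoints of a horizontal arc. An arc $i\arc j$ is \emph{rigid} if neither of $\bd[i]$ and $\bd[j]$ contains the other. In a closed graph, rigid arcs are horizontal.

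\begin{definition}[Defects]
Let $G$ be closed.
\begin{enumerate}[(a)]
\item A \emph{defect of the first kind} consists of a base $T$ and a node $w\notin T$ that is adjacent to no node of $T$, such that $G[\An(T\cup\{w\})]$ contains a collider path from $w$ into $T$.
\item A \emph{defect of the second kind} consists of a rigid arc $i\arc j$ and a parent of $i$ or $j$ that lies outside $\sib[\{i,j\}]$.
\end{enumerate}
\end{definition}

A collider path from $w$ into a base can be truncated, or extended by one arc, to give a collider path into any prescribed node of the base. We use this without further comment.

\begin{lemma}\label{lem:bd}
Let $G$ be closed with no defect of the first kind, let $T$ be a base, and let $w\notin T$. If $G[\An(T\cup\{w\})]$ contains a collider path from $w$ into $T$, then $w\in\bd[T]$.
\end{lemma}

\begin{proof}
Suppose that $w\notin\bd[T]$. By assumption $w$ is adjacent to some $i\in T$, so $i\to w$. If $T$ has a second node $j$, then $\An(T\cup\{w\})=\An(\{j,w\})$, and the same argument for the base $\{j\}$ gives $j\to w$. Thus all nodes of the path other than $w$ are ancestors of $w$. Its first edge cannot be an arrow out of $w$, so it consists of arcs. Lemma~\ref{lem:arcpath} gives $w\in\sib[T]$, a contradiction.
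\end{proof}

\begin{proposition}\label{prop:sat}
A saturated graph without defects is arc-dominated.
\end{proposition}

\begin{proof}
We first show that every horizontal arc is rigid. Otherwise there is a horizontal arc $i\arc j$ with $\bd[i]\subseteq\bd[j]$. Keeping $j$ fixed, choose such an $i$ with as few ancestors as possible. Put $T=\{i,j\}$, so that $\bd[T]=\bd[j]$.

Suppose that $p\in\pa(i)\setminus\pa(j)$. Then $p\arc j$. This arc is horizontal, since $p\in\an(j)$ would give $p\to j$ by \eqref{eq:closed}, and $j\in\an(p)$ would give $j\in\an(i)$. Lemma~\ref{lem:bd}, applied to $T$ and the paths $w\into p\arc j$, shows that $\bd[p]\subseteq\bd[j]$. This contradicts the choice of $i$. Hence $\pa(i)\subseteq\pa(j)$.

Let $Y$ be the set of parents of $j$ that are joined to $i$ by a path of arcs in $G[\pa(j)\cup\{i\}]$. By Lemma~\ref{lem:bd}, $\bd[Y]\subseteq\bd[j]$. An ancestor of $j$ in $\bd[j]$ is a parent of $j$ by \eqref{eq:closed}, so $\pa(Y)\subseteq\pa(j)$. A sibling of a node of $Y\cup\{i\}$ that is outside $\sib[j]$ is a parent of $j$, and hence is in $Y$. Thus $\sib[Y\cup\{i\}]\subseteq Y\cup\sib[j]$. Lemma~\ref{lem:add}(d) and saturation give $Y\subseteq\sib[j]$, and so $\sib[i]\subseteq\sib[j]$. Now Lemma~\ref{lem:add}(c) allows us to add $i\to j$, contrary to saturation.

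Next let $T$ be the set of endpoints of any horizontal arc. The arc is rigid and there is no defect of the second kind, so $\bd[T]=\sib[T]$. Let $K$ consist of $T$ and the nodes joined to $T$ by a path of arcs in $G[\An(T)]$. By Lemma~\ref{lem:bd}, $\bd[K]\subseteq\sib[T]$. Consequently $\pa(K)\subseteq\sib[T]\cap\An(T)\subseteq K$, which means that $K=\An(T)$. This proves \eqref{eq:dom}.
\end{proof}

\subsection{Distributions that are far from all SCMs}

We need one lemma for checking that a distribution is Markovian, and one for separating variables from noises.

\begin{lemma}\label{lem:markov}
Let $S\subseteq U\subseteq V$, and suppose that any two nodes $u,v\in U$ are joined by a collider path in $G[\An(S\cup\{u,v\})]$. Let $X_v$ be constant for $v\notin U$. Suppose that, for each $s\in S$, the set $U\setminus\{s\}$ can be partitioned into single nodes and adjacent pairs so that the corresponding subvectors of $X$ are mutually independent. Then the distribution of $X$ is Markovian to $G$.
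\end{lemma}

\begin{proof}
Let $A\perp B\mid C$. If $S\subseteq A\cup B\cup C$, then $A$ and $B$ cannot both meet $U$, by Lemma~\ref{lem:aug}, so $X_A$ or $X_B$ is constant. Otherwise, use the partition for some $s\in S$ outside $A\cup B\cup C$. Its parts remain independent given $X_C$, and no part meets both $A$ and $B$.
\end{proof}

\begin{lemma}\label{lem:noise}
Consider an SCM on $G$, a set $T\subseteq V$, an ancestral set $W$, and a node $w\in W\setminus\sib[T]$. If $G[W]$ has no collider path from $w$ into $\sib[T]$, then $X_w\ci\epsilon_T\mid X_{W\setminus\{w\}}$.
\end{lemma}

\begin{proof}
Add a node $e$ with an arc to each node of $\sib[T]$, and put $X_e=\epsilon_e=\epsilon_T$. This gives an SCM on the enlarged graph. In that graph, no collider path within the ancestral set $W\cup\{e\}$ joins $w$ and $e$. Apply Lemmas~\ref{lem:aug} and~\ref{lem:known}.
\end{proof}

In what follows, $\TT=\mathbb{R}/\mathbb{Z}$, and $\star$ is a symbol that is added to every state space.

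\begin{proposition}\label{prop:far}
Let $G$ be a closed graph with a defect, and let $\eta>0$. There is a distribution $R$ satisfying the hypotheses of Lemma~\ref{lem:markov}, with $|U|\leq5$ and $X_v=\star$ for $v\notin U$, such that
\[
d(Q,R)\geq 1-\eta
\]
for every $Q\in\cS(G)$ whose state spaces contain those of $R$. In particular, $\cS(G)\neq\cM(G)$.
\end{proposition}

\begin{proof}
We specify $R$ below. Given an SCM on $G$ with distribution $Q$, we can use an independent uniform variable to define an event $E$ such that $\PP(E,\,X\in\cdot\,)$ is the minimum of the measures $Q$ and $R$. Then $\PP(E)=1-d(Q,R)$ and
\begin{equation}\label{eq:sub}
\PP(E,\,X\in\cdot\,)\leq R(\cdot).
\end{equation}
We must show that $\PP(E)\leq\eta$. By \eqref{eq:sub}, relations that hold $R$-almost surely hold almost surely on $E$.

Suppose first that $(T,w)$ is a defect of the first kind. Take $S=U=T\cup\{w\}$. Under $R$, let the $X_t$, $t\in T$, be independent and uniform on $\TT$, and let $X_w$ be their sum. The hypotheses of Lemma~\ref{lem:markov} hold. No node of $U$ has a parent in $U$. Hence on $E$ we have $X_w=f(\epsilon_w)=g(\epsilon_T)$ for suitable Borel functions $f$ and $g$. The variables $f(\epsilon_w)$ and $g(\epsilon_T)$ are independent, so almost surely they can agree only at one of the countably many atoms of the latter. By \eqref{eq:sub}, $X_w$ almost surely avoids these atoms on $E$. Thus $\PP(E)=0$.

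From now on, assume that there is no defect of the first kind. Let $i\arc j$ be a rigid arc and let $b\in\pa(j)\setminus\sib[\{i,j\}]$. Choose $h\in\bd[i]\setminus\bd[j]$. If $b\in\pa(i)$, choose also $a\in\bd[j]\setminus\bd[i]$. If $b\notin\pa(i)$, there is no node $a$, and $X_a$ is to be read as $0$. The chosen nodes are distinct. Let $U$ be the set of them, and let $S=\{i,j\}$.

\emph{Step 1: the distribution.} Fix an integer $n$ with $7n^{-1/2}\leq\eta$. For $1\leq k\leq 2n$, put
\[
\lambda_k(z,\delta)=z_1+kz_2+k^2\delta\quad (z\in\mathbb{R}^2,\ \delta\in\mathbb{R}),\qquad u_k=(k,-1).
\]
Any three of these linear forms are linearly independent, by the Vandermonde determinant. Writing $\|\cdot\|$ for the maximum norm, we can therefore fix an integer $N$ so large that the set
\[
\Lambda(z,\delta)=\{k: N|\lambda_k(z,\delta)|\leq2\|(z,\delta)\|\}
\]
has at most two elements whenever $(z,\delta)\neq0$. For $x\in\TT^2$ and $\beta\in[0,1]$, define
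\[
\Psi_k(x,\beta)=x+N\lambda_k(x,\beta)u_k \bmod 1.
\]
As a function of $x$, this is an affine map whose linear part is an integer matrix of determinant one. Hence it is well defined and preserves the uniform distribution on $\TT^2$.

Under $R$, let $X_h$ and $X_a$ be uniform on $\{1,\dots,n\}$, let $X_b$ be uniform on $[0,1]$, and let $\xi$ be uniform on $\TT^2$, all independently. With $k=X_h+X_a$, put
\[
X_i=(\xi,X_h),\qquad X_j=(\Psi_k(\xi,X_b),X_a).
\]
Each of the two torus-valued variables, taken alone, is independent of $(X_h,X_a,X_b)$. Since also $U\subseteq\bd[S]$, the hypotheses of Lemma~\ref{lem:markov} hold.

\emph{Step 2: $X_h$ cannot be guessed at $j$.} Let $W=\An(\{h,j\})$ and $Z=X_{W\setminus\{h\}}$. A collider path in $G[W]$ from $h$ into $\sib[j]$ would yield one into $\{j\}$, and then $h\in\bd[j]$ by Lemma~\ref{lem:bd}. So Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:h}
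X_h\ci\epsilon_j\mid Z
\end{equation}
in the SCM. Moreover, $i\notin W$. Indeed, $i\notin\an(j)$, and $i\in\an(h)$ would make $i\arc h$ a vertical arc, giving $j\in\sib[h]$ by \eqref{eq:closed}. Therefore, under $R$, the variable $X_h$ is uniform and independent of $Z$.

Given $Z$, call a value $m$ \emph{heavy} if $\PP(X_h=m\mid Z)>n^{-1/2}$ in the SCM. There are at most $n^{1/2}$ heavy values, so \eqref{eq:sub} gives $\PP(E,\,X_h\text{ is heavy})\leq n^{-1/2}$. Let $L$ be a set of at most two integers that is a Borel function of $(\epsilon_j,Z)$. By \eqref{eq:h}, the probability that $X_h$ is in $L$ and is not heavy is at most $2n^{-1/2}$. Hence
\begin{equation}\label{eq:guess}
\PP(E,\,X_h\in L)\leq3n^{-1/2}.
\end{equation}
When $a$ is present, the same bound holds with $(a,i)$ in place of $(h,j)$.

\emph{Step 3: perturbing $X_b$.} For $\beta\in[0,1]$, evaluate $\phi_i$ at the noise $\epsilon_i$, with the value $\beta$ at $b$, the value $X_h$ at $h$, and $\star$ at all other parents. Values at nodes that are not parents of $i$ are ignored. Let $x(\beta)\in\TT^2$ be the torus coordinate of the result, or $0$ if it has none. Define $y(\beta)$ in the same way from $\phi_j$, $\epsilon_j$, and $X_a$. Let $\chi(\beta)$ be the indicator of the equality
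\[
y(\beta)=\Psi_k(x(\beta),\beta),\qquad k=X_h+X_a.
\]
Set $x$, $y$, and $\chi$ to zero for $\beta>1$. They are Borel functions of $(\theta,\beta)$, where $\theta=(\epsilon_i,\epsilon_j,X_h,X_a)$. Since $j,a\notin\pa(i)$ and $i,h\notin\pa(j)$, we have $\chi(X_b)=1$ on $E$.

We claim that the law $\nu$ of $(\theta,X_b)$ restricted to $E$ is absolutely continuous with respect to $\mu\otimes\mathrm{Leb}$. Here $\mu$ is the product of the law of $(\epsilon_i,\epsilon_j)$ and counting measure on $\{0,\dots,n\}^2$.

A collider path in $G[\An(b)]$ from $b$ into a node $v\in\sib[S]$ would consist of arcs. Lemma~\ref{lem:arcpath} and \eqref{eq:closed} would then give $\sib[v]\subseteq\sib[b]$, and so $b\in\sib[S]$, which is false. Hence Lemma~\ref{lem:noise} gives $X_b\ci(\epsilon_i,\epsilon_j)\mid X_{\an(b)}$. Since $i,j\notin\an(b)$, the vector $X_{\an(b)}$ takes finitely many values on $E$. Given each of them, the law of $((\epsilon_i,\epsilon_j),X_b)$ is a product. The singular part of its second factor contributes nothing to $E$, by \eqref{eq:sub}. This proves the claim.

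Translation is continuous in $L^1(\mathrm{Leb})$. By dominated convergence, as $\delta\downarrow0$, we get $x(\beta+\delta)\to x(\beta)$ and $\chi(\beta+\delta)\to\chi(\beta)$ in $(\mu\otimes\mathrm{Leb})$-measure, and hence in $\nu$-measure. Let $z,z'\in(-1/2,1/2]^2$ represent
\[
x(X_b+\delta)-x(X_b)\qquad\text{and}\qquad y(X_b+\delta)-y(X_b),
\]
respectively. If $\chi(X_b)=\chi(X_b+\delta)=1$, then
\begin{equation}\label{eq:shear}
z'=z+N\lambda_k(z,\delta)u_k
\end{equation}
modulo $1$. If $z$ and $\delta$ are also small enough, then \eqref{eq:shear} holds in $\mathbb{R}^2$. We can thus fix $\delta>0$ such that \eqref{eq:shear} holds in $\mathbb{R}^2$ on $E$, apart from an event of probability at most $n^{-1/2}$.

\emph{Step 4: conclusion.} Since $\lambda_k(u_k,0)=0$ and $\|u_k\|\geq1$, equality \eqref{eq:shear} implies
\[
N|\lambda_k(z',\delta)|=N|\lambda_k(z,\delta)|\leq\|z'-z\|\leq2\max(\|z\|,\|z'\|).
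\]
If $\|z'\|\geq\|z\|$, it follows that $X_h\in\Lambda(z',\delta)-X_a$. On $E$, this set is a function of $(\epsilon_j,X_b,X_j)$, since $X_j$ contains a copy of $X_a$. By \eqref{eq:guess}, this case has probability at most $3n^{-1/2}$. If $\|z\|>\|z'\|$, then $z\neq0$, so $b\in\pa(i)$ and $a$ is present. Then $X_a\in\Lambda(z,\delta)-X_h$, and the same bound applies by symmetry. Altogether, $\PP(E)\leq7n^{-1/2}\leq\eta$.
\end{proof}

\subsection{Characterization of the representable classes}

Theorem~\ref{thm:suff} and Propositions~\ref{prop:sat} and~\ref{prop:far} show that a saturated graph satisfies $\cS(G)=\cM(G)$ exactly when it is arc-dominated. Since $\eta$ is arbitrary in Proposition~\ref{prop:far}, the counterexamples for different graphs can be merged. This gives our main result.

\begin{theorem}\label{thm:main}
For every graph $G$, the following are equivalent.
\begin{enumerate}[(a)]
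\item $G$ is Markov equivalent to an arc-dominated graph.
\item $\cM(G)=\cS(D)$ for some graph $D$.
\item The Markov equivalence class of $G$ is representable.
\end{enumerate}
If these conditions fail, then there are a distribution $P$ faithful to $G$ and a constant $\gamma>0$ such that $d(P,Q)\geq\gamma$ whenever $Q$ is generated by an SCM on a graph Markov equivalent to $G$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} shows that (a) implies (b). Assume (b). By Lemma~\ref{lem:known}, some distribution faithful to $G$ is Markovian to $D$, and some distribution faithful to $D$ is Markovian to $G$. So $D$ is Markov equivalent to $G$, and (c) follows.

Suppose that (a) fails. Let $D_1,\dots,D_m$ be the saturated graphs in the class of $G$. Each has a defect, by Proposition~\ref{prop:sat}. Let $P_0$ be faithful to $G$ with an atom of mass $p>0$, and put $c=32^{-m}p$. Let $R_\ell$ be given by Proposition~\ref{prop:far} for $D_\ell$ and $\eta=c/2$.

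Obtain $P_\ell$ from $R_\ell$ by replacing each of its at most five non-constant variables by $\star$, independently with probability $1/2$. This preserves the hypotheses of Lemma~\ref{lem:markov}, so $P_\ell\in\cM(D_\ell)=\cM(G)$. In addition, $P_\ell\geq R_\ell/32$, and $P_\ell$ gives mass at least $1/32$ to $(\star,\dots,\star)$.

Take independent vectors $X^0,\dots,X^m$ with distributions $P_0,\dots,P_m$, and let $P$ be the joint distribution of $X_v=(X^0_v,\dots,X^m_v)$, $v\in V$. A conditional independence holds under $P$ exactly when it holds under every $P_\ell$. Hence $P$ is faithful to $G$. Embed the state spaces of $R_\ell$ in those of $P$ by fixing the coordinates of $X^0$ at the chosen atom, and those of the other $X^{\ell'}$ at $\star$. Then $P\geq cR_\ell$.

If $Q$ is generated by an SCM on a graph in the class, then $Q\in\cS(D_\ell)$ for some $\ell$. The positive part of $cR_\ell-Q$ is bounded by that of $P-Q$, which has mass $d(P,Q)$. The minimum of $Q$ and $R_\ell$ therefore has mass at least $c-d(P,Q)$. By Proposition~\ref{prop:far}, this mass is at most $c/2$. Thus $d(P,Q)\geq c/2$, and in particular (c) fails.
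\end{proof}

We now return to the setting of \citet{ss}. They consider a distribution $P$ that is Markovian to a maximal directed ancestral graph $G_0$, where \emph{maximal} means that any two non-adjacent nodes can be separated. They assume that $P$ satisfies the converse pairwise Markov property and ordered upward- and downward-stability with respect to $G_0$. We need only two facts about these notions. First, the assumptions make $G_0$ a possible output of a natural structure-learning algorithm for $P$ (their Definition~6 and Theorem~14). Second, if $P$ is faithful to a maximal directed ancestral graph, then all such outputs are Markov equivalent to that graph (their Proposition~10).

\begin{corollary}\label{cor:natural}
Let $G$ be a maximal directed ancestral graph that is not Markov equivalent to an arc-dominated graph. There is a distribution $P$, faithful to $G$, with the following property. Whenever $P$ is generated by an SCM on a maximal directed ancestral graph $G_0$, the converse pairwise Markov property or ordered stability fails with respect to $G_0$.
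\end{corollary}

\begin{proof}
Take $P$ from Theorem~\ref{thm:main}. If all the assumptions held, then the two facts above would make $G_0$ Markov equivalent to $G$, contrary to the choice of $P$.
\end{proof}

The following observations help in applying Theorem~\ref{thm:main}. An arc-dominated graph has no defects, by Theorem~\ref{thm:suff} and Proposition~\ref{prop:far}. It is therefore maximal. Indeed, nodes $u,v$ that cannot be separated are joined by a collider path within $\An(\{u,v\})$, and by acyclicity this path has an arrowhead at one of its ends. Next, suppose that $u\perp v\mid C$ and that $t$ is adjacent to both $u$ and $v$. If $t\notin C$, then all edges between $t$ and $\{u,v\}$ have an arrowhead at $t$. If $t\in C$, then $t$ is a parent, and not a sibling, of at least one of $u$ and $v$.

\begin{example}[Beyond exogenously bidirected graphs]\label{ex:wheel}
Take the cycle $1\arc2\arc3\arc4\arc1$, and add a node $5$ with an arrow $5\to1$ and arcs to $2$, $3$, and $4$. This directed ancestral graph is arc-dominated, since only node $1$ has a parent and $\sib[\{1,2\}]=\sib[\{1,4\}]=V$. We have $2\perp4$ and $1\perp3\mid5$. Hence, in every Markov equivalent arc-dominated graph, the cycle consists of arcs and $5$ is a parent of $1$ or $3$. So the class is representable, but contains no exogenously bidirected graph.
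\end{example}

\begin{example}[Failure on four nodes]
Consider the cycle $b\to j\arc i\arc h\leftarrow b$, in which $b\perp i$ and $h\perp j\mid b$. A Markov equivalent arc-dominated graph would contain $j\arc i\arc h$. In it, $b$ would be a parent, and not a sibling, of $j$ or of $h$. Either choice is a defect of the second kind, so the class is not representable.
\end{example}

\begin{example}[Failure due to a common cause]\label{ex:seven}
Take the path $h\arc i\arc j\arc a$, make $b$ a parent of all four nodes, and add $s\to b\leftarrow t$. In a Markov equivalent arc-dominated graph, the separations $h\perp j\mid b$ and $i\perp a\mid b$ would force a rigid arc $i\arc j$. The separations $s\perp t$ and $s\perp\{i,j\}\mid b$ would make $b$ a parent of both $i$ and $j$ and a sibling of neither. This is a defect of the second kind, so the class is not representable.
\end{example}

\section{Specialization to chain graphs and discrete variables}\label{sec:chain}

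We now fix the graph. We consider directed ancestral graphs without a \emph{mixed triangle} $p\to j\arc i\arc p$. These include all multivariate regression chain graphs, in which semi-directed cycles of every length are excluded.

An arc is \emph{nested} if its endpoints can be labeled $i$ and $j$ so that $\pa(i)\subseteq\pa(j)$ and $\sib[i]\subseteq\sib[j]$. A distribution is \emph{discrete} if its state spaces are countable.

\begin{theorem}\label{thm:chain}
Let $G$ be a directed ancestral graph without mixed triangles.
\begin{enumerate}[(a)]
\item Every Markovian distribution is generated by an SCM on $G$ if and only if each arc is nested or joins two nodes without parents.
\item Every discrete Markovian distribution is generated by an SCM on $G$ if and only if each arc is nested or joins two nodes with the same parents.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} For any arc $i\arc j$ of $G$, no parent of $i$ or $j$ lies in $\sib[\{i,j\}]$. Hence an arc that is not nested is rigid, and gives a defect of the second kind as soon as one of its endpoints has a parent. For (a), we can thus apply Proposition~\ref{prop:far}.

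For (b), suppose that $i\arc j$ is rigid and $b\in\pa(j)\setminus\pa(i)$. Choose $h\in\bd[i]\setminus\bd[j]$. Let $X_b,X_h,\xi$ be independent fair bits, put $X_i=(\xi,X_h)$ and $X_j=\xi+X_bX_h \bmod 2$, and let the other variables be constant. This distribution is Markovian by Lemma~\ref{lem:markov} with $S=\{i,j\}$.

If an SCM generates it, then by substituting the constants we may assume that $V=\{b,h,i,j\}$. The hypotheses on $G$ imply that $b$ is not adjacent to $i$, and $h$ is not adjacent to $j$. The variable $X_h$ is a function of $(\epsilon_b,\epsilon_h)$, so it is independent of $\epsilon_j$. Let $W=\An(\{b,i\})$, which does not contain $j$. If $b\into h\arc i$, then $h\notin W$, because the graph is ancestral. Lemma~\ref{lem:noise} therefore gives $X_b\ci\epsilon_j\mid X_{W\setminus\{b\}}$. Since $X_b\ci(X_h,X_i)$, we obtain $X_b\ci(\epsilon_j,X_i)$. It follows that, almost surely, $\phi_j(\beta,\epsilon_j)=\xi+\beta X_h \bmod 2$ for both $\beta=0$ and $\beta=1$. So $X_h$ is a function of $\epsilon_j$, a contradiction.

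\emph{Sufficiency.} We use induction on $|V|$. Both graphical conditions pass to induced subgraphs. Write $i\prec j$ if $i\neq j$, $\pa(i)\subseteq\pa(j)$, and $\sib[i]\subseteq\sib[j]$, breaking ties by a fixed numbering when both inclusions are equalities. This is a strict partial order, whose comparable pairs are the endpoints of the nested arcs. Let $\dn A$ consist of $A$ and all nodes below a node of $A$. Since $\sib[\dn A]=\sib[A]$, the sets $\dn A$ and $\dn B$ are unlinked whenever $A$ and $B$ are.

Among the nodes with the most ancestors, choose a $\prec$-maximal node $j$. It is then $\prec$-maximal in $V$. Let $C$ be its connected component in the graph of non-nested arcs. All nodes of $C$ have the same parents, so none has a child.

No node of $C$ lies below a node $k\notin C$. To see this, suppose that $t\in C$, $t\prec k$, and $t\arc t'$ is not nested. Then $t'\arc k$, and this arc is nested because $k\notin C$. As $k\prec t'$ would give $t\prec t'$, we have $t'\prec k$. Continuing through $C$ gives $j\prec k$, which is false.

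It follows that $L=\dn C$ satisfies $\sib[L]=\sib[C]=L$ and $\pa(L)=\pa(C)$. Since $G$ is ancestral, $L$ is disjoint from $\an(C)$, so these two sets are unlinked. For a Markovian distribution $P$, Lemma~\ref{lem:aug} now gives two facts:
\begin{enumerate}[(i)]
\item The conditional law of $X_C$ given $X_{V\setminus C}$ depends only on $(X_{\pa(C)},X_{L\setminus C})$.
\item The variables of unlinked subsets of $L$ are independent given $X_{\pa(C)}$.
\end{enumerate}
The margin on the ancestral set $V\setminus C$ is Markovian to $G[V\setminus C]$. By induction, it is generated by an SCM with noises $\epsilon_{V\setminus C}$. We extend this SCM to $C$. When checking that $\epsilon_A\ci\epsilon_B$ for unlinked sets, we may assume that $A=\dn A$ and $B=\dn B$.

Suppose that $C=\{j\}$. By (i), we can generate $X_j$ from $X_{\pa(j)}$, $X_{L\setminus\{j\}}$, and a new independent uniform variable $\rho$. Put $\epsilon_j=(\rho,\epsilon_{L\setminus\{j\}})$. Since $\pa(L)=\pa(j)$, the variable $X_j$ is a function of $(X_{\pa(j)},\epsilon_j)$. If $j\in A$, then $L\subseteq A$, so $\epsilon_A$ is a function of $(\rho,\epsilon_{A\setminus\{j\}})$ and is independent of $\epsilon_B$.

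Suppose that $|C|>1$. Then $X_{\pa(C)}$ takes countably many values, since in (a) the set $\pa(C)$ is empty. For each value $x$ of positive probability and each $t\in L\setminus C$, put $X^x_t=\phi_t(x_{\pa(t)},\epsilon_t)$. Because $L$ and $\an(C)$ are unlinked, $X^x_{L\setminus C}$ has the conditional law of $X_{L\setminus C}$ given $X_{\pa(C)}=x$. Given $\epsilon_{V\setminus C}$, and independently for different $x$, draw $X^x_C$ from the conditional law in (i) evaluated at $(x,X^x_{L\setminus C})$. For $v\in C$, put $\epsilon_v=(X^x_v)_x$, and let $\phi_v$ select the entry indexed by $X_{\pa(C)}$. By (i), these equations generate $P$.

It remains to check the noises. Let $A'=\dn(A\cap C)$, $B'=\dn(B\cap C)$, and $O=L\setminus(C\cup A'\cup B')$. A node of $\sib[A']\setminus C$ is a sibling of a node of $A\cap C$, and so lies below that node and belongs to $A'$. The same holds for $B'$. Hence $A'$, $B'$, and $O$ are pairwise unlinked, and by (ii) their variables are mutually independent given $X_{\pa(C)}=x$. Consequently, given $\epsilon_{V\setminus C}$, the noises $\epsilon_{A\cap C}$ and $\epsilon_{B\cap C}$ are independent, with laws depending only on $\epsilon_{A\setminus C}$ and $\epsilon_{B\setminus C}$, respectively. Since $\epsilon_{A\setminus C}\ci\epsilon_{B\setminus C}$, we conclude that $\epsilon_A\ci\epsilon_B$.
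\end{proof}

The graph of Example~\ref{ex:seven} satisfies the condition in (b). Thus every discrete distribution that is Markovian to it is generated by an SCM on it. Nevertheless, some distribution that is faithful to it is bounded away from all SCMs on all Markov equivalent graphs.

\section{Summary and discussion}\label{sec:disc}

We have shown that Markov equivalence classes are of two kinds. If a class contains an arc-dominated graph, then an SCM on that graph implies nothing about the distribution beyond the Markov property, and the noises can be constructed one node at a time. Otherwise, the existence of an SCM is a further restriction. It persists under faithfulness, under a free choice of the graph within the class, and under limits in total variation. For such a class, a structure-learning algorithm can return a graph that describes every conditional independence correctly, while no graph in its class describes a possible mechanism.

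Three questions remain open. The condition of Theorem~\ref{thm:main} can be checked by a finite search through the class, but we have not determined the complexity of this problem. For discrete variables, Theorem~\ref{thm:chain}(b) shows that more classes admit a representation, and we do not have a classification for all graphs. Finally, the distributions in Proposition~\ref{prop:far} are singular, and its proof uses an exact relation between two siblings. We do not know whether a continuous common cause remains an obstruction among distributions with smooth positive densities.

\end{document}
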